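\documentclass[journal,onecolumn,letterpaper,12pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\SN}{SN}

\begin{document}

\title{Quantum local differential privacy:\\ the exact entanglement-breaking threshold\\ and the Schmidt number beyond it}
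\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum channel that hides its input well enough cannot transmit entanglement. Bhalerao, Nuradha and Leditzky proved that $\eps$-quantum local differential privacy (QLDP) forces a channel with input dimension $d_A$ to be entanglement-breaking when $\eps\le\log\frac{d_A}{d_A-1}$. We determine the exact threshold for every pair of input and output dimensions. It is $\log\frac{m}{m-1}$, where $m=\min\{d_A,d_B\}$. Moreover, a mechanism that releases one qubit and any classical message breaks entanglement for $\eps\le\log2$, whatever the size of its input. We then bound the entanglement that survives above the threshold. At $\eps=\log\frac{r}{r-1}$, for an integer $2\le r\le m$, the Schmidt number of the channel is at most $m-r+1$, and an explicit channel attains this value for every $m$ and $r$. When both dimensions are prescribed and $1/m\le\eps\le1/\sqrt m$, the largest Schmidt number is of order $\eps^2m^2$ up to a factor $\log(d_Ad_B)$, and this factor cannot be dropped in general. We give applications to approximate privacy, composition with entangled inputs, and private learning.
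\end{abstract}

\section{Introduction}

A user who hands a quantum system to an untrusted party may wish to limit what that party can infer about its state. Differential privacy \cite{DMNS} makes this wish quantitative, and it has been adapted to quantum data in several ways \cite{ZY,AR,HRF}. In the local model, the user applies a channel before releasing the system. The channel is $\eps$-QLDP if no change of the input multiplies the probability of an observable event by more than $e^\eps$.

Privacy limits the quantum resources that such a channel can carry. Bhalerao, Nuradha and Leditzky \cite{BNL} showed that an $\eps$-QLDP channel with input dimension $d_A$ is entanglement-breaking if
\begin{equation}\label{eq:BNL}
\eps\le\log\frac{d_A}{d_A-1},
\end{equation}
and that the constant is optimal for channels whose output is as large as their input. Later work has treated adversaries who hold a reference system \cite{LGY}, and parallel composition \cite{GQ}, where the qubit case of \eqref{eq:BNL} reappears as a condition for the classical composition rule. Entangled inputs with local adversaries were considered in \cite{WSS}. To our knowledge, \eqref{eq:BNL} is still the best available condition for privacy to break entanglement.

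This condition leaves two questions open. First, for an input of $n$ qubits it requires $\eps$ of order $2^{-n}$, even if the mechanism releases only one qubit. Does a small output raise the threshold, and by how much? Second, how much entanglement can a private channel transmit once the threshold is passed? We answer the first question exactly. For the second we use the Schmidt number $\SN(\cN)$ of the channel \cite{TH,CK}, which equals one precisely for entanglement-breaking channels.

\subsection{Main results}

Throughout, $m=\min\{d_A,d_B\}\ge2$ is the smaller of the input and output dimensions.

\medskip
\noindent\textbf{The smaller dimension determines the threshold.}
All $\eps$-QLDP channels from $A$ to $B$ are entanglement-breaking if and only if
$$
\eps\le\log\frac{m}{m-1}
$$
(Theorem~\ref{thm:main}). This strictly improves \eqref{eq:BNL} whenever $d_B<d_A$. A classical part of the output does not count towards $d_B$ (Corollary~\ref{cor:instrument}). For $n$ input qubits and one output qubit, the threshold rises from about $2^{-n}$ to $\log2$.

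Privacy is not symmetric in the input and the output. Applying the argument of \cite{BNL} to a rescaled adjoint of the channel loses a factor of two in $\eps$. We reach the exact constant through a different measure-and-prepare representation, built from an isotropic position of the set of outputs.

\medskip
\noindent\textbf{A hierarchy of sharp Schmidt number bounds.}
For every integer $2\le r\le m$ and every $\eps$-QLDP channel,
$$
\eps\le\log\frac{r}{r-1}\quad\Longrightarrow\quad \SN(\cN)\le m-r+1,
$$
and for every $m$ and $r$ some channel attains the bound (Theorems~\ref{thm:hierarchy} and~\ref{thm:attained}). The entanglement-breaking theorem is the case $r=m$. The upper bound combines that case with the known trimming argument of \cite{CMW,HLLM}. The main point is that nothing is lost in this combination. For example, at about twice the entanglement-breaking threshold the Schmidt number can already exceed $m/2$.

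\medskip
\noindent\textbf{Schmidt number in prescribed dimensions.}
The last example has an exponentially large output, and this is unavoidable. Let $k_{\max}$ be the largest Schmidt number of an $\eps$-QLDP channel from $A$ to $B$. There are universal constants $c,C>0$ such that, for $\eps\ge1/m$,
$$
c\min\{m,\eps^2m^2\}\le k_{\max}\le\min\{m,\,C\eps^2m^2\log(d_Ad_B)\}
$$
(Theorem~\ref{thm:quadratic}). The upper bound comes from a general criterion for small Schmidt number (Proposition~\ref{prop:ball}). The closest criteria we know are the Hilbert--Schmidt balls of Gurvits and Barnum \cite{GB} and of Regular, Dutka and Johnston \cite{RDJ}. They constrain the full trace of the squared deviation from the identity, whereas we constrain only a partial trace.

\subsection{Structure of the paper}

Section~\ref{sec:background} collects definitions. Section~\ref{sec:threshold} establishes the exact threshold, its version with classical side output, and an approximate version. Section~\ref{sec:hierarchy} proves the hierarchy and constructs the extremal channels. Section~\ref{sec:quadratic} treats prescribed dimensions. Section~\ref{sec:applications} gives the consequences for composition and learning, and Section~\ref{sec:conclusion} lists what remains open.

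\section{Background}\label{sec:background}

\subsection{Notation}

Hilbert spaces are complex and finite-dimensional, $d_A=\dim A$, and $\cL(A)$ is the space of operators on $A$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\diamond$ for the operator, Hilbert--Schmidt and diamond norms. Logarithms are natural unless a base is shown. For a unit vector $|\psi\rangle\in\C^d$ we put $\psi=\proj{\psi}$, and $\mathrm{d}\psi$ is the uniform probability measure. We use the standard formulas
\begin{equation}\label{eq:haar}
\int\psi\dd\psi=\frac Id,\qquad
\int\Tr[\psi X]\,\psi\dd\psi=\frac{X+\Tr[X]I}{d(d+1)}.
\end{equation}

The \emph{Schmidt number} $\SN(K)$ of an operator $K\ge0$ on $A\otimes B$ is the least $k$ such that $K=\sum_i\proj{v_i}$ with all $v_i$ of Schmidt rank at most $k$ \cite{TH}. The operators with $\SN\le k$ form a closed convex cone, and those with $\SN\le1$ are the separable ones. Conjugation by a product operator does not increase the Schmidt number, so conjugation by an invertible one preserves it. The \emph{product expectations} of $K$ are the numbers $\langle x\otimes y|K|x\otimes y\rangle$ for unit vectors $x,y$.

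The Choi operator of $\Phi\colon\cL(A)\to\cL(B)$ is $J(\Phi)=\sum_{i,j}|i\rangle\langle j|\otimes\Phi(|i\rangle\langle j|)$. It satisfies
\begin{equation}\label{eq:choi}
\langle\bar x\otimes y|J(\Phi)|\bar x\otimes y\rangle=\langle y|\Phi(\proj{x})|y\rangle .
\end{equation}
The map is a channel if and only if $J(\Phi)\ge0$ and $\Tr_BJ(\Phi)=I_A$. For completely positive $\Phi$ we set $\SN(\Phi)=\SN(J(\Phi))$. This is the largest Schmidt number that the output can have with a reference system \cite{CK}. The map is \emph{entanglement-breaking} if $J(\Phi)$ is separable \cite{HSR}. This holds whenever $\Phi$ is a sum or integral of maps $X\mapsto\Tr[EX]\tau$ with $E,\tau\ge0$.

\subsection{Quantum local differential privacy}

\begin{definition}[\cite{HRF}]
A channel $\cN$ is \emph{$(\eps,\delta)$-QLDP} if $\Tr[M\cN(\rho)]\le e^\eps\Tr[M\cN(\sigma)]+\delta$ for all states $\rho,\sigma$ and all $0\le M\le I$. When $\delta=0$ we call it \emph{$\eps$-QLDP}.
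\end{definition}

We will also need maps that do not preserve the trace. Call a completely positive map $\Phi$ \emph{$\eps$-private} if
\begin{equation}\label{eq:private}
\Phi(\rho)\le e^\eps\Phi(\sigma)\qquad\text{for all states }\rho,\sigma .
\end{equation}
A channel is $\eps$-QLDP exactly when it is $\eps$-private. Property \eqref{eq:private} survives restriction to a subspace of the input and conjugation of the output by any operator. It also implies that all the operators $\Phi(\rho)$ have the same support. By \eqref{eq:choi} and convexity, it holds whenever the product expectations of $J(\Phi)$ lie in an interval $[u,e^\eps u]$.

Examples can be moved to larger spaces. Given a channel on $\C^m$, precede it by a channel from $A$ to $\C^m$ that acts as the identity on an $m$-dimensional subspace, and embed its output in $B$. This preserves $\eps$-QLDP. It does not decrease the Schmidt number, because the old Choi operator is a local compression of the new one. We call this operation \emph{padding}.

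\section{The smaller dimension determines the threshold}\label{sec:threshold}

The idea is to expand an output in the projections $\psi$ and $I-\psi$. The coefficient of $\psi$ will be the amount by which the probability of $\psi$ exceeds its minimum over all inputs. The coefficient of $I-\psi$ will be the amount by which that probability falls short of the ceiling imposed by privacy. Both are nonnegative. The expansion is exact if the minimum probabilities are distributed isotropically, and a conjugation of the output always achieves this.

\begin{theorem}\label{thm:main}
Let $m=\min\{d_A,d_B\}\ge2$. If
$$\eps\le\log\frac{m}{m-1},$$
then every $\eps$-private completely positive map $\Phi\colon\cL(A)\to\cL(B)$, and in particular every $\eps$-QLDP channel, is entanglement-breaking. For every larger $\eps$, some $\eps$-QLDP channel from $A$ to $B$ is not entanglement-breaking.
\end{theorem}

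We need two lemmas. The first adapts the variational argument behind the minimal mean width position of a convex body \cite{GM}.

\begin{lemma}\label{lem:isotropic}
Let $\ell\colon\C^b\to\mathbb R$ be continuous and positive away from $0$, with $\ell(\lambda z)=|\lambda|^2\ell(z)$ for $\lambda\in\C$. There is an operator $S>0$ such that $\int\ell(S|\psi\rangle)\,\psi\dd\psi$ is a multiple of the identity.
\end{lemma}

\begin{proof}
For $\Sigma>0$ with $\det\Sigma=1$, let
$$
F(\Sigma)=\pi^{-b}\int_{\C^b}\ell(z)\,e^{-\langle z|\Sigma^{-1}|z\rangle}\dd z
$$
be the mean of $\ell$ under the complex Gaussian law with covariance $\Sigma$. We have $\ell(z)\ge c_0\|z\|^2$ for some $c_0>0$, so $F(\Sigma)\ge c_0\Tr\Sigma$. The sets $\{\Sigma>0:\det\Sigma=1,\ \Tr\Sigma\le t\}$ are compact and $F$ is continuous. Hence $F$ has a minimizer, which we write as $S^2$ with $S>0$.

Let $H$ be Hermitian and traceless. Then $Se^{-tH}S$ has determinant one, and the substitution $z=Sw$ gives
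$$
F(Se^{-tH}S)=\pi^{-b}\int_{\C^b}\ell(Sw)\,e^{-\langle w|e^{tH}|w\rangle}\dd w .
$$
The derivative at $t=0$ vanishes. Since $\ell$ grows quadratically, we may differentiate under the integral, which yields $\int\ell(Sw)\langle w|H|w\rangle e^{-\|w\|^2}\dd w=0$. In polar coordinates this reads $\int\ell(S|\psi\rangle)\Tr[H\psi]\dd\psi=0$. A Hermitian operator orthogonal to every traceless $H$ is a multiple of the identity.
\end{proof}

\begin{lemma}\label{lem:expansion}
Let $b\ge2$ and $\kappa=b/(b-1)$. Let $f$ be a continuous function on the pure states of $\C^b$ with $\int f(\psi)\psi\dd\psi=cI$ for some $c$. Then every $X\in\cL(\C^b)$ satisfies
$$
X=b^2\int\bigl(\Tr[\psi X]-f(\psi)\bigr)\psi\dd\psi
+b\int\bigl(\kappa f(\psi)-\Tr[\psi X]\bigr)(I-\psi)\dd\psi .
$$
\end{lemma}

\begin{proof}
By \eqref{eq:haar}, the terms containing $X$ add up to
$$
b(b+1)\int\Tr[\psi X]\psi\dd\psi-\Tr[X]I=X.
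$$
Taking the trace in the hypothesis gives $\int f(\psi)\dd\psi=bc$. The terms containing $f$ therefore add up to $-b^2cI+b\kappa(b-1)cI=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The case $m=d_B$.}
Replace $B$ by the common support of the outputs, and let $b\le m$ be its dimension. If $b\le1$ there is nothing to prove. Otherwise $e^\eps\le\kappa:=b/(b-1)$. Define
$$
\ell(z)=\min_\rho\langle z|\Phi(\rho)|z\rangle=\lambda_{\min}\bigl(\Phi^\dagger(\proj{z})\bigr),
$$
where the minimum runs over states. Every output is now positive definite, so $\ell$ satisfies the hypotheses of Lemma~\ref{lem:isotropic}. Take $S$ from that lemma, and put
$$
f(\psi)=\ell(S|\psi\rangle),\qquad O_\psi=\Phi^\dagger(S\psi S).
$$
The smallest value of $\Tr[O_\psi\rho]$ over states is $f(\psi)$. By \eqref{eq:private}, the largest is at most $e^\eps f(\psi)$. Thus
\begin{equation}\label{eq:sandwich}
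f(\psi)I_A\le O_\psi\le e^\eps f(\psi)I_A .
\end{equation}
For a state $\rho$ and a real number $\alpha$, apply Lemma~\ref{lem:expansion} to the operator $S\Phi(\rho)S$ and the function $\alpha f$. Conjugating by $S^{-1}$ gives
\begin{equation}\label{eq:representation}
\begin{split}
\Phi(\rho)={}&b^2\int\Tr\bigl[(O_\psi-\alpha f(\psi)I_A)\rho\bigr]\,S^{-1}\psi S^{-1}\dd\psi\\
&+b\int\Tr\bigl[(\kappa\alpha f(\psi)I_A-O_\psi)\rho\bigr]\,S^{-1}(I-\psi)S^{-1}\dd\psi .
\end{split}
\end{equation}
Both sides are linear in $\rho$, so the identity holds on all of $\cL(A)$. Take $\alpha=1$. By \eqref{eq:sandwich} and $e^\eps\le\kappa$, both operators paired with $\rho$ are positive semidefinite. Hence $\Phi$ is entanglement-breaking.

\emph{The case $m=d_A$.}
This is the result of \cite{BNL}. We recall the argument to confirm that it does not need trace preservation. By \eqref{eq:haar}, $\Phi(X)=m\int\Tr[\psi X]\tau_\psi\dd\psi$, where
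$$
\tau_\psi=m\,\Phi(\psi)-(m-1)\,\Phi\Bigl(\frac{I-\psi}{m-1}\Bigr).
$$
These operators are positive semidefinite by \eqref{eq:private}.

\emph{Optimality.}
We pad the example of \cite{BNL}. If $\eps>\log\frac m{m-1}$, then $t=1-e^{-\eps}$ lies in $(1/m,1)$. Consider the map $X\mapsto(\Tr[X]I-tX^T)/(m-t)$ on $\cL(\C^m)$. Its Choi operator is $(I-tF)/(m-t)\ge0$, where $F$ is the swap, so it is a channel. The product expectations of $I-tF$ lie in $[e^{-\eps},1]$, so it is $\eps$-QLDP. The partial transpose of $I-tF$ has the eigenvalue $1-tm<0$, so it is not entanglement-breaking.
\end{proof}

Because the theorem does not require trace preservation, it applies to each branch of an instrument.

\begin{corollary}\label{cor:instrument}
Let $\cN(\rho)=\sum_y\proj{y}\otimes\Phi_y(\rho)$ be an $\eps$-QLDP channel that releases a classical message $y$ and a quantum system of dimension $b\ge2$. If $\eps\le\log\frac b{b-1}$, then $\cN$ is entanglement-breaking, for any input dimension and any number of messages.
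\end{corollary}

\begin{proof}
Each $\Phi_y$ is a compression of $\cN$, hence $\eps$-private. It is entanglement-breaking by Theorem~\ref{thm:main}, and so is the sum.
\end{proof}

For approximate privacy, \cite{BNL} bounds half the diamond distance to the entanglement-breaking channels by $(d_A-1)\delta$ under condition \eqref{eq:BNL}. The following counterpart does not involve $d_A$.

\begin{corollary}\label{cor:approx}
If $\cN$ is $(\eps,\delta)$-QLDP and $\eps\le\log\frac{d_B}{d_B-1}$, then some entanglement-breaking channel $\cM$ satisfies $\frac12\|\cN-\cM\|_\diamond\le d_B(d_B-1)\delta$.
\end{corollary}

\begin{proof}
Put $b=d_B$ and $\kappa=b/(b-1)$. Testing with rank-one projections gives $\cN(\rho)\le\kappa\cN(\sigma)+\delta I$, which is the same as
$$
\cN(\rho)+(b-1)\delta I\le\kappa\bigl(\cN(\sigma)+(b-1)\delta I\bigr).
$$
Let $t=b(b-1)\delta$ and $\cM(X)=(\cN(X)+t\Tr[X]I/b)/(1+t)$. This channel is $(\log\kappa)$-QLDP, hence entanglement-breaking. It satisfies $\frac12\|\cN-\cM\|_\diamond\le t/(1+t)$.
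\end{proof}

\section{A hierarchy of sharp Schmidt number bounds}\label{sec:hierarchy}

Above the threshold, Theorem~\ref{thm:main} still applies to low-dimensional compressions of a private channel. For compressions of the input, this was used in \cite{BNL} to treat bounded reference systems. The following known lemma \cite{CMW,HLLM} turns one separable compression into a bound on the Schmidt number. We include its short proof.

\begin{lemma}\label{lem:trim}
Let $K\ge0$ act on $A\otimes B$, and let $P=P_0\otimes I_B$ for a projection $P_0$ of rank $r$. If $PKP$ is separable, then $\SN(K)\le d_A-r+1$. The same holds with $A$ and $B$ exchanged.
\end{lemma}

\begin{proof}
Write $K=GG^\dagger$ and $PKP=G_1G_1^\dagger$, where the columns of $G_1$ are product vectors. After appending zero columns, $G$ and $G_1$ have the same size. Since $(PG)(PG)^\dagger=G_1G_1^\dagger$, there is a unitary $U$ with $PGU=G_1$. Each column of $GU$ is then a product vector plus a vector in the range of $I-P$, so its Schmidt rank is at most $1+(d_A-r)$. Finally, $K=(GU)(GU)^\dagger$.
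\end{proof}

\begin{theorem}\label{thm:hierarchy}
Let $r$ be an integer with $2\le r\le m=\min\{d_A,d_B\}$. If $\cN\colon\cL(A)\to\cL(B)$ is $\eps$-QLDP with $\eps\le\log\frac r{r-1}$, then $\SN(\cN)\le m-r+1$.
\end{theorem}

\begin{proof}
Compress $J(\cN)$ to an $r$-dimensional coordinate subspace of the smaller system. The result is the Choi operator of an $\eps$-private map whose smaller dimension is $r$. It is separable by Theorem~\ref{thm:main}, and Lemma~\ref{lem:trim} applies.
\end{proof}

This proof uses a single subspace and discards all information about its complement. Nevertheless, the bound is attained. We delete an antisymmetric subspace from the identity, and then restore one vector of it that is maximally entangled with an ancilla. Related operators with a small antisymmetric part were used to construct bound entangled states in \cite{SP}. For states with positive partial transpose and nearly maximal Schmidt number, see \cite{JL}.

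\begin{theorem}\label{thm:attained}
For all integers $2\le r\le m$, there is a $\log\frac r{r-1}$-QLDP channel with input dimension $m$, output dimension $\binom m{r-1}\binom mr$, and Schmidt number exactly $m-r+1$.
\end{theorem}

\begin{proof}
Let $A=\C^m$, and let $\wedge^jA$ be the antisymmetric subspace of $A^{\otimes j}$. Then $\wedge^rA\subset A\otimes\wedge^{r-1}A$. Take an ancilla $E$ of dimension $\binom mr$ and put $B=\wedge^{r-1}A\otimes E$. Let $\Pi$ be the projection of $A\otimes B$ onto $\wedge^rA\otimes E$. Let $\omega$ be a unit vector in that subspace which is maximally entangled between $\wedge^rA$ and $E$. Define
$$
K=I-\Pi+\proj{\omega}\ge0 .
$$
The operator $\Tr_EK$ commutes with $U^{\otimes r}$ for every unitary $U$ on $A$. Hence $\Tr_BK=\lambda I_A$ with $\lambda>0$, and $K/\lambda$ is the Choi operator of a channel $\cN$.

We first check privacy. On $A\otimes B$ we have $\Pi=\frac1r\bigl(I-\sum_{j=2}^rF_{1j}\bigr)$, where $F_{1j}$ swaps the first and $j$th copies of $A$. For unit vectors $x\in A$ and $y\in B$, the number $\langle x\otimes y|F_{1j}|x\otimes y\rangle$ is the expectation in $y$ of $\proj{x}$ acting on the $j$th copy, so it is nonnegative. The product expectations of $\Pi$ are therefore at most $1/r$. Since $I-\Pi\le K\le I$, those of $K$ lie in $[1-1/r,1]$. Thus $\cN$ is $\log\frac r{r-1}$-QLDP.

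Now let $K=\sum_i\proj{v_i}$ be any decomposition. Since $\langle\omega|K|\omega\rangle=1$, some $v=v_i$ has $a:=\langle\omega|v\rangle\ne0$. This vector lies in the range of $K$, so $\Pi v=a\omega$.

Suppose that $v$ has Schmidt rank at most $m-r$. Then there are orthonormal vectors $z_1,\dots,z_r\in A$ with $(\langle z_j|\otimes I_B)v=0$ for all $j$. Put $z=z_1\wedge\dots\wedge z_r\ne0$. Each term of $z$ has one of the $z_j$ as its first factor, so $(\langle z|\otimes I_E)v=0$. On the other hand, $z\in\wedge^rA$, so
$$
(\langle z|\otimes I_E)v=(\langle z|\otimes I_E)\Pi v=a\,(\langle z|\otimes I_E)\omega .
$$
This is nonzero because $\omega$ is maximally entangled, a contradiction. Hence $\SN(\cN)\ge m-r+1$, and Theorem~\ref{thm:hierarchy} gives equality.
\end{proof}

\begin{corollary}\label{cor:allEps}
Let $\eps\ge\log\frac m{m-1}$ and $x=1/(1-e^{-\eps})$. The largest Schmidt number of an $\eps$-QLDP channel with input dimension $m$ and unrestricted output lies between $m-\lceil x\rceil+1$ and $m-\lfloor x\rfloor+1$.
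\end{corollary}

\begin{proof}
We have $1<x\le m$ and $\eps=\log\frac x{x-1}$. Use Theorem~\ref{thm:attained} with $r=\lceil x\rceil$ and Theorem~\ref{thm:hierarchy} with $r=\lfloor x\rfloor$, enlarging the output space if necessary. If $\lfloor x\rfloor=1$, the upper bound is trivial.
\end{proof}

\begin{remark}
The value $m-r+1$ is also reached with \emph{output} dimension $m$, for every $\eps>\log\frac r{r-1}$. For $\eta>0$, the operator $K_\eta=I-\Pi+\eta\proj{\omega}$ has the same range as $K$, so the proof above gives $\SN(K_\eta)\ge m-r+1$. By Schur's lemma, $\Tr_A(I-\Pi)=\lambda'I_B$ with $\lambda'>0$. Conjugating $K_\eta$ by $I_A\otimes(\Tr_AK_\eta)^{-1/2}$ gives the Choi operator of a channel from $B$ to $A$. As $\eta\to0$, it converges to $(I-\Pi)/\lambda'$, whose product expectations lie in $[(1-1/r)/\lambda',1/\lambda']$. The channel is therefore $\eps$-QLDP for small $\eta$.
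\end{remark}

\section{Schmidt number in prescribed dimensions}\label{sec:quadratic}

We now fix both dimensions. When they are polynomially related, the Schmidt number grows much more slowly than in Corollary~\ref{cor:allEps}.

\begin{theorem}\label{thm:quadratic}
Let $m=\min\{d_A,d_B\}\ge2$ and $\eps>0$. Every $\eps$-QLDP channel $\cN\colon\cL(A)\to\cL(B)$ satisfies
\begin{equation}\label{eq:upper}
\SN(\cN)\le1+2\bigl\lceil4m(m+1)(e^\eps-1)^2\bigr\rceil\bigl(\lceil\log_2(d_Ad_B)\rceil+3\bigr).
\end{equation}
Conversely, some $\eps$-QLDP channel from $A$ to $B$ has $\SN(\cN)\ge c\min\{m,\eps^2m^2\}$, where $c>0$ is a universal constant.
\end{theorem}

For $1/m\le\eps\le1$, the right side of \eqref{eq:upper} is $O(\eps^2m^2\log(d_Ad_B))$. For $\eps\ge1$ we have $\SN(\cN)\le m\le\eps^2m^2$. This gives the form stated in the introduction.

\subsection{A partial-trace criterion}

To decompose an operator $K$, we look for a random operator $V$ such that $\sqrt K\,V-I$ has its range in $A_0\otimes B$ for a small subspace $A_0$. Then $\sqrt K\,V$ sends product vectors to vectors of small Schmidt rank. Perturbations of the identity of this kind, with $\dim A_0=1$, appear in \cite[Lemma~13]{RDJ}. We build $V$ by correcting an error repeatedly with fresh randomness, in the spirit of the golfing scheme \cite{Gross}. The last small error is absorbed by the theorem of Gurvits and Barnum \cite{GB}: a bipartite operator $I+\Delta$ is separable whenever $\Delta$ is Hermitian and $\|\Delta\|_2\le1$.

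\begin{proposition}\label{prop:ball}
Let $K\ge0$ act on $A\otimes B$, and put $D=d_Ad_B$. If $\Tr_A[(K-I)^2]\le sI_B$ for some $s>0$, then
$$
\SN(K)\le1+2\lceil4s\rceil\bigl(\lceil\log_2D\rceil+3\bigr).
$$
The same holds with $A$ and $B$ exchanged.
\end{proposition}

\begin{proof}
Put $q=\lceil4s\rceil$ and $L=\lceil\log_2D\rceil+3$, so that $4^L\ge64D^2$. Let $Z=\sqrt K-I$. Since $|\sqrt x-1|\le|x-1|$ for $x\ge0$, we have $\Tr_AZ^2\le sI_B$. The positive map
$$
\Lambda(M)=\frac1q\,I_A\otimes\Tr_A[ZMZ]
$$
therefore satisfies $\Lambda(I)\le I/4$. Hence $\|\Lambda\|\le1/4$, where norms of maps are taken on the Hermitian operators with the operator norm.

\emph{Step 1: repeated correction.}
Let $g_{ji}$, for $1\le j\le L$ and $1\le i\le q$, be independent standard complex Gaussian vectors in $A$. Put $W_j=\frac1q\sum_i\proj{g_{ji}}\otimes I_B$. For one such vector, Wick's formula gives $\E\bigl[\proj{g}X\proj{g}\bigr]=X+\Tr[X]I_A$. It follows that
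$$
\E W_j=I,\qquad \E\bigl[(W_j-I)M(W_j-I)\bigr]=\frac1q\,I_A\otimes\Tr_AM .
$$
Define $T_0=I$ and $T_j=(W_j-I)ZT_{j-1}$. By independence, every fixed $M$ satisfies
\begin{equation}\label{eq:orthogonal}
\E[T_jMT_j^\dagger]=\Lambda^j(M),\qquad \E[T_iMT_j^\dagger]=0\quad(i\ne j).
\end{equation}
We have $\sqrt K\,T_{j-1}=T_{j-1}-T_j+W_jZT_{j-1}$. With $U=\sum_{j=0}^{L-1}T_j$, summing over $j$ gives
\begin{equation}\label{eq:telescope}
\sqrt K\,U=I-T_L+Q,\qquad Q=\sum_{j=1}^LW_jZT_{j-1}.
\end{equation}
The range of $Q$ lies in $A_0\otimes B$, where $A_0=\operatorname{span}\{g_{ji}\}$ has dimension at most $qL$.

\emph{Step 2: removing the remainder.}
By \eqref{eq:orthogonal}, $\E\|U\|_2^2\le4D/3$ and $\E\|T_L\|_2^2\le4^{-L}D$. By Markov's inequality, the events $\|U\|_2^2>2D$ and $\|T_L\|_2>1/2$ have probabilities at most $2/3$ and $1/16$. Fix one outcome outside both events. Let $V_*$ and $A_*$ be the values of $U(I-T_L)^{-1}$ and $A_0$ at that outcome. Then $\|V_*\|^2\le8D$, and by \eqref{eq:telescope} the range of $\sqrt K\,V_*-I$ lies in $A_*\otimes B$.

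With $V_*$ fixed, define the random operator $V=U+V_*T_L$. By \eqref{eq:telescope},
$$
\sqrt K\,V-I=Q+(\sqrt K\,V_*-I)T_L ,
$$
and this operator has its range in $(A_0+A_*)\otimes B$. So $\sqrt K\,V$ maps each product vector to a vector of Schmidt rank at most $1+2qL$. Writing $\Gamma(M)=\E[VMV^\dagger]$, we conclude that
\begin{equation}\label{eq:cone}
\SN\bigl(\sqrt K\,\Gamma(M)\sqrt K\bigr)\le1+2qL\qquad\text{for every separable }M .
\end{equation}

\emph{Step 3: a separable solution of $\Gamma(M)=I$.}
By \eqref{eq:orthogonal},
$$
\Gamma(M)=\sum_{j=0}^{L-1}\Lambda^j(M)+V_*\Lambda^L(M)V_*^\dagger .
$$
Hence $\Gamma\circ(\id-\Lambda)=\id+\Theta$, where $\Theta(M)=-\Lambda^L(M)+V_*\Lambda^L\bigl(M-\Lambda(M)\bigr)V_*^\dagger$. We have
$$
\|\Theta\|\le4^{-L}\Bigl(1+8D\cdot\frac54\Bigr)\le\frac1{4D}.
$$
The Neumann series gives $(\id+\Theta)^{-1}(I)=I+\Delta$ with $\Delta$ Hermitian and $\|\Delta\|\le1/(2D)$. Set
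$$
M=(\id-\Lambda)(I+\Delta)=\Bigl(\frac I2+\Delta\Bigr)+\Bigl(\frac I2-\Lambda(I+\Delta)\Bigr),
$$
so that $\Gamma(M)=I$. The first bracket is separable by the Gurvits--Barnum theorem, since $\|\Delta\|_2\le\sqrt D\,\|\Delta\|\le1/2$. The second has the form $I_A\otimes Y$, and $Y\ge0$ because $\|\Lambda(I+\Delta)\|\le3/8$. Thus $M$ is separable, and \eqref{eq:cone} gives $\SN(K)\le1+2qL$.
\end{proof}

\subsection{Upper and lower bounds for private channels}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:quadratic}]
Let $\sigma=\cN(I_A/d_A)$. Restricting $B$ to the common support of the outputs does not increase the right side of \eqref{eq:upper}, so we may assume $\sigma>0$. Put
$$
K=(I\otimes\sigma^{-1/2})J(\cN)(I\otimes\sigma^{-1/2}),\qquad H=K-I .
$$
Then $\SN(K)=\SN(\cN)$. Since $e^{-\eps}\sigma\le\cN(\rho)\le e^\eps\sigma$, the product expectations of $K$ lie in $[e^{-\eps},e^\eps]$. Those of $H$ therefore have modulus at most $e^\eps-1$. This property is symmetric in the two systems and is all we use, so we may assume $d_A=m$.

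For a unit vector $|\psi\rangle\in A$, the Hermitian operator $H_\psi=(\langle\psi|\otimes I)H(|\psi\rangle\otimes I)$ has norm at most $e^\eps-1$. Expanding $H$ in blocks and using \eqref{eq:haar}, we get
$$
\frac{(\Tr_AH)^2+\Tr_A[H^2]}{m(m+1)}=\int H_\psi^2\dd\psi\le(e^\eps-1)^2I_B .
$$
Proposition~\ref{prop:ball} now applies with $s=m(m+1)(e^\eps-1)^2$.
\end{proof}

The lower bound uses a random perturbation of the completely depolarizing channel. The width estimate behind it is of the kind proved by Szarek, Werner and \.Zyczkowski \cite{SWZ}. We derive it from two standard facts \cite[Chapter~7]{Ver}. The Sudakov--Fernique inequality states that centered Gaussian processes with $\E(X_v-X_w)^2\le\E(Y_v-Y_w)^2$ for all $v,w$ satisfy $\E\sup X_v\le\E\sup Y_v$. Also, an $m\times m$ matrix with independent real standard Gaussian entries has expected norm at most $2\sqrt m$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:quadratic}]
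By padding, we may take $A=B=\C^m$. Let $G$ be a standard Gaussian vector, for the Hilbert--Schmidt inner product, in the real space of Hermitian operators with $\Tr_BG=0$. This space has dimension $N=m^4-m^2\ge\max\{12,3m^4/4\}$. Let $w_j$ be the maximum of $|\langle v|G|v\rangle|$ over unit vectors of Schmidt rank at most $j$.

For unit vectors $v,w$, the process $X_v=\langle v|G|v\rangle$ satisfies
$$
\E(X_v-X_w)^2\le2-2|\langle v|w\rangle|^2\le2\|v-w\|^2 .
$$
Compare it with $Y_v=\sqrt2\operatorname{Re}\langle g|v\rangle$, where the real and imaginary parts of the entries of $g\in\C^m\otimes\C^m$ are independent standard Gaussians. Viewing $g$ as a matrix, we have $\E\|g\|\le4\sqrt m$, and $Y_v\le\sqrt{2j}\,\|g\|$ when $v$ has Schmidt rank at most $j$. So $\E\max X_v\le6\sqrt{jm}$, and likewise for $-X_v$. Both maxima are nonnegative because $\Tr G=0$. Hence $\E w_j\le12\sqrt{jm}$.

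Set
$$
C_0=96,\qquad \eta=\min\{\tanh(\eps/2),m^{-1/2}\},\qquad x=\frac{\eta^2m^2}{16C_0^4}.
$$
We have $x\ge c\min\{m,\eps^2m^2\}$ for a universal $c>0$, so it suffices to find a channel with Schmidt number at least $x$. We may assume $x>1$. Let $k=\lceil x\rceil-1$, so that $1\le k<x\le m$.

Each event $w_j>C_0\sqrt{jm}$ has probability at most $1/8$. By Chebyshev's inequality, $\|G\|_2^2<N/3$ has probability at most $9/(2N)\le3/8$. We can therefore fix $G$ with
$$
\|G\|_2^2\ge m^4/4,\qquad w_j\le C_0\sqrt{jm}\quad\text{for }j\in\{1,k,m\}.
$$
Let $\theta=\eta/(C_0\sqrt m)$ and $J=(I+\theta G)/m$. Since $\theta\|G\|=\theta w_m\le1$ and $\Tr_BJ=I_A$, this is the Choi operator of a channel $\cN$. The product expectations of $mJ$ lie in $[1-\eta,1+\eta]$, and $(1+\eta)/(1-\eta)\le e^\eps$. So $\cN$ is $\eps$-QLDP.

If the state $J/m$ had Schmidt number at most $k$, we would have
$$
\frac{\eta m^{3/2}}{4C_0}\le\frac{\theta\|G\|_2^2}{m^2}=\Tr[GJ/m]\le w_k\le C_0\sqrt{km}.
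$$
This says $k\ge x$, which is false. Hence $\SN(\cN)\ge k+1\ge x$.
\end{proof}

\begin{remark}
The logarithm in \eqref{eq:upper} is needed. Take $m=2r$ in Theorem~\ref{thm:attained}. Then $\eps\le4/m$ and $d_Ad_B\le8^m$, while
$$\SN(\cN)=\frac m2+1\ge\frac16\log_2(d_Ad_B).$$
These channels attain \eqref{eq:upper} up to a constant factor. Conversely, \eqref{eq:upper} shows that a Schmidt number of order $m$ at $\eps=O(1/m)$ requires the larger dimension to be exponential in $m$.
\end{remark}

\section{Applications to composition and private learning}\label{sec:applications}

\subsection{Composition with entangled inputs}

Strictly below the output threshold, the free parameter $\alpha$ in \eqref{eq:representation} can be chosen so that the measurement is itself private. This gives a composition bound that does not involve the input dimensions.

\begin{theorem}\label{thm:composition}
For $i=1,\dots,n$, let $\cN_i$ be an $\eps_i$-QLDP channel with output dimension $b_i\ge2$, and suppose that $\eps_i<\log\frac{b_i}{b_i-1}$. Then $\bigotimes_i\cN_i$ is $\bigl(\sum_i\eps_i'\bigr)$-QLDP, for arbitrary joint inputs and joint measurements, where
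$$
\eps_i'=\log\frac{b_ie^{\eps_i}-b_i+1}{b_i-(b_i-1)e^{\eps_i}},
\qquad\text{equivalently}\qquad
\tanh\frac{\eps_i'}2=(2b_i-1)\tanh\frac{\eps_i}2 .
$$
\end{theorem}

\begin{proof}
Consider one channel and drop the index. We claim that it is an integral of maps $X\mapsto\Tr[EX]\tau$, where $\tau\ge0$ and $uI\le E\le e^{\eps'}uI$ for some $u>0$ depending on $E$. If the outputs have one-dimensional support, the channel is constant and the claim is clear. Otherwise, since $\eps'$ increases with $b$, we may assume that the outputs have full support.

Let $\kappa=b/(b-1)$, and use \eqref{eq:representation} with $\alpha=(1+e^\eps)/(1+\kappa)<1$. Then $\kappa\alpha=1+e^\eps-\alpha$. By \eqref{eq:sandwich}, both $O_\psi-\alpha f(\psi)I$ and $\kappa\alpha f(\psi)I-O_\psi$ lie between $(1-\alpha)f(\psi)I$ and $(e^\eps-\alpha)f(\psi)I$. The ratio of these bounds is
$$
\frac{e^\eps-\alpha}{1-\alpha}=\frac{\kappa e^\eps-1}{\kappa-e^\eps}=e^{\eps'},
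$$
which proves the claim.

The tensor product of the channels has a representation of the same form, with operators $E=\bigotimes_iE_i$. Each of these lies between $uI$ and $e^{\sum_i\eps_i'}uI$, where $u=\prod_iu_i$. So $\Tr[E\rho]\le e^{\sum_i\eps_i'}\Tr[E\sigma]$ for all joint states $\rho,\sigma$. Multiplying by $\bigotimes_i\tau_i$ and integrating gives \eqref{eq:private}.
\end{proof}

\begin{remark}
For a channel with input and output dimension $d$, the contribution to the composed parameter in \cite[Section~IV]{BNL} is
$$\eps'+\log\frac{1+(d-1)e^\eps}{e^\eps+d-1}.$$
Theorem~\ref{thm:composition} agrees with it for $d=2$ and is strictly better for $d\ge3$ and $\eps>0$. For qubit outputs it gives $3\eps+O(\eps^3)$ per channel, whatever the input dimension.
\end{remark}

\subsection{Purity testing with privacy}

A learner with quantum memory, acting on $T$ outputs of an entanglement-breaking channel and returning a bit, can be simulated by measuring $T$ inputs one at a time \cite[Section~V]{BNL}. With such measurements, distinguishing an arbitrary pure $n$-qubit state from the maximally mixed state with probability $2/3$ takes $\Omega(2^{n/2})$ copies \cite[Theorem~5.11]{CCHL}. Together with Corollary~\ref{cor:instrument}, these two facts give the following.

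\begin{corollary}
Suppose that each copy of an $n$-qubit state passes through an $\eps$-QLDP channel that acts on all $n$ qubits and releases a classical message and a $b$-dimensional quantum system. If $\eps\le\log\frac b{b-1}$, then purity testing requires $\Omega(2^{n/2})$ copies, even with unlimited quantum memory.
\end{corollary}

For fixed $b$, this covers a range of $\eps$ that does not shrink with $n$. The same reduction based on \eqref{eq:BNL} would require $\eps=O(2^{-n})$.

\section{Conclusion}\label{sec:conclusion}

The privacy level at which every channel breaks entanglement is exactly $\log\frac m{m-1}$, where $m$ is the smaller of the input and output dimensions. A mechanism that is meant to preserve entanglement at privacy level $\eps$ must therefore both accept and release quantum systems of dimension greater than $1/(1-e^{-\eps})$. The threshold is the first member of the family of sharp bounds $\SN\le m-r+1$ at $\eps=\log\frac r{r-1}$. In polynomially related dimensions, the largest Schmidt number grows like $\eps^2m^2$, up to a logarithm, until it reaches order $m$.

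Three gaps remain. Between consecutive values $\log\frac r{r-1}$, Corollary~\ref{cor:allEps} leaves two candidates for the largest Schmidt number. The logarithm in Theorem~\ref{thm:quadratic} is necessary for very unequal dimensions, but we do not know whether it is needed when $d_A=d_B$. Finally, we do not know whether the factor $d_B(d_B-1)$ in Corollary~\ref{cor:approx} can be made linear in $d_B$.

\end{document}
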